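# Multi-dimensional Bandits Requiring Monotone Arm Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that never marks down, or a trial that never lowers a dose, has to learn from an increasing sequence of arms. For a single price or dose and a Lipschitz unimodal objective, the optimal regret is known to be $\tilde\Theta(T^{3/4})$. We study arms in $[0,1]^d$, where no coordinate may ever decrease and one noisy number is observed per period. Concavity no longer suffices: the regret is linear already for $d=2$. When the objective is also supermodular, we show that the exponent $3/4$ holds in every dimension. For concave objectives we give an efficient algorithm with regret $\tilde O(d^8T^{3/4})$, without smoothness, separability or curvature. For objectives that are only unimodal, a second algorithm attains $\tilde O(9^dd!\,T^{3/4})$. A lower bound of order $\sqrt d\,T^{3/4}$ shows that both are optimal in $T$ up to logarithms.

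## 1 Introduction

In a multi-armed bandit problem, a poor experiment usually costs one period, because the decision maker can return to a better arm. This is no longer true when the arms are ordered and must be pulled in increasing order. Chen [5] and Jia, Li and Ravi [8] determined the cost of this requirement on the unit interval. The regret is linear for general Lipschitz objectives, and it is $\tilde\Theta(T^{3/4})$ for unimodal ones.

The applications behind the model often involve several quantities at once, each of which must be monotone. We describe two of them.

**Dynamic pricing.** A firm that promises not to undercut its early customers typically sells a whole product line. The products are substitutes, so the best price of one depends on the others. Prices offered to different customer groups may also be tied together by fairness rules [14].

**Clinical trials.** A combination therapy has one dose for each drug, and a personalized protocol has one dose for each patient type. The escalation principle applies to all of them. There may also be rules across types, for example that frail patients never receive more than robust ones. How to bring patient characteristics into the model is one of the questions left open in [5].

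On an interval, a monotone policy only chooses its speed and where to stop. In a cube it must also choose a route, and it can visit at most $dK+1$ of the $(K+1)^d$ points of a grid. Trying a coordinate that should have been left alone causes a permanent loss. That loss may be invisible, because gains in other coordinates can mask it.

**Main results.** We state the results informally here. The first shows that the one-dimensional theory does not carry over as it stands.

**Result.** *For concave Lipschitz objectives and $d\ge2$, the regret is at least $T/8$.*

Some condition on the interaction between coordinates is therefore needed. We use supermodularity, the standard condition of monotone comparative statics [16]. It holds automatically when $d=1$. Our main result is that it removes the curse of dimensionality.

**Result.** *For concave supermodular Lipschitz objectives, a monotone algorithm has regret $O(d^8T^{3/4}\log^2(dT))$.*

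Concavity can be weakened to unimodality at the expense of the constant. This gives a theorem whose case $d=1$ is the setting of [5, 8].

**Result.** *For unimodal supermodular Lipschitz objectives, a monotone algorithm has regret $O(9^dd!\,T^{3/4}\log^{1/4}(dT))$.*

The exponent of $T$ cannot be improved, and some polynomial dependence on $d$ is unavoidable.

**Result.** *For $T\ge d^2$, every monotone policy has regret at least $\sqrt d\,T^{3/4}/64$ on both classes.*

**Related literature.** In one dimension, faster rates are known for smooth objectives [8] and for some parametric families [9]. The closest work in several dimensions is that of Salem, Gupta and Kamble [14]. They obtain $\tilde O(\sqrt T)$ regret under coordinatewise monotonicity and envy-freeness constraints. Their objective is a sum of smooth concave functions of one coordinate each, every summand satisfies the Polyak–Łojasiewicz (PL) inequality, and every summand is observed separately. We assume neither separability, smoothness nor the PL inequality, and we observe only the total reward. Table 1 compares the settings. Dose finding with patient subgroups has been studied under other safety constraints [11].

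**Table 1.** Regret under monotone arm sequences.

| Paper | Dimension | Objective | Regret |
|---|---|---|---|
| [5, 8] | $1$ | Lipschitz, unimodal | $\tilde\Theta(T^{3/4})$ |
| [14] | fixed $d$ | separable, smooth, concave, PL | $\tilde\Theta(T^{1/2})$ |
| This paper | $d\ge2$ | Lipschitz, concave | $\Theta(T)$ |
| This paper | any $d$ | Lipschitz, concave, supermodular | $\tilde O(d^8T^{3/4})$, $\Omega(\sqrt d\,T^{3/4})$ |
| This paper | fixed $d$ | Lipschitz, unimodal, supermodular | $\tilde\Theta(T^{3/4})$ |

Several of our tools are borrowed. That marginal gains along a chain bound a supermodular function is due to Edmonds [6] and Shapley [15]. See [2] for continuous domains and [7] for online learning. Keeping a vector of losses small through a potential follows Blackwell [3]. Ellipsoid methods were used for convex bandits in [1, 10], and finite differences at a random point were used to find subgradients in [12]. Measuring at a random precision is familiar from multilevel Monte Carlo [13]. The optimization methods in these works query on all sides of the current point. Our contribution is a way to explore along one chain while keeping the permanent loss small.

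**Notations.** Inequalities between vectors are coordinatewise, and $x\vee y$ and $x\wedge y$ are the coordinatewise maximum and minimum. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors, and $u^+=\max\{u,0\}$. Constants in $O(\cdot)$ are universal, and $T\ge2$.

## 2 Problem Setup

An unknown function $f:[0,1]^d\to[0,1]$ has maximum $f^*$, attained at $x^*$. In period $t$ the decision maker pulls an arm $X_t\in[0,1]^d$, chosen from the past observations and internal randomness. The reward is a fresh draw from a distribution that depends only on $X_t$ and has mean $f(X_t)$. The horizon $T$ is known.

**Assumption 1.** $|f(x)-f(y)|\le\|x-y\|_1$ for all $x,y$.

**Assumption 2.** The reward $Z$ of any arm $x$ satisfies $\mathbb E\,e^{u(Z-f(x))}\le e^{u^2/2}$ for all $u\in\mathbb R$.

Other known Lipschitz and subgaussian constants are handled by rescaling the rewards. The regret of a policy $\pi$ is
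$$R_\pi(T)=\sup\Big\{Tf^*-\sum_{t=1}^T\mathbb E f(X_t)\Big\},$$
where the supremum is over the instances allowed by the assumptions in force. We call $f^*-f(x)$ the *gap* of $x$.

**Requirement 1 (Increasing Arm Sequence).** $X_1\le X_2\le\dots\le X_T$ almost surely.

Decreasing sequences are covered by reflecting all the coordinates.

**Proposition 1.** *Let $d\ge2$. For concave $f$ under Assumptions 1 and 2, every policy satisfying Requirement 1 has $R_\pi(T)\ge T/8$.*

To see this, take standard normal noise and
$$f_1(x)=\tfrac14+\min\{x_1+x_2,\ \tfrac34-x_2\},\qquad f_2(x)=\tfrac14+\min\{x_1+x_2,\ \tfrac34-x_1\}.$$
Both have maximum $1$. On the region $x_1,x_2\le1/4$ they coincide and are at most $3/4$. Couple the two runs until the policy leaves this region. If it leaves with $x_2>1/4$, then $f_1\le3/4$ from then on. If it leaves with $x_1>1/4$, the same holds for $f_2$. So on every sample path one of the two runs loses at least $T/4$, which proves the proposition.

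In this example, raising one coordinate makes the other less attractive. The next assumption rules that out.

**Assumption 3 (Supermodularity).** $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y$.

For smooth $f$ this means that the mixed second derivatives are nonnegative. We combine it with one of two shape conditions.

**Assumption 4 (Concavity).** The function $f$ is concave.

**Assumption 5 (Unimodality).** For every box $Q=\prod_i[l_i,u_i]\subseteq[0,1]^d$ with $l_i\le u_i$, and every $c$, the set $\{x\in Q:f(x)\ge c\}$ is connected or empty.

Quasiconcave functions satisfy Assumption 5, and for $d=1$ the two notions agree. Without a shape condition the regret is linear even for $d=1$ [5].

As an example, take linear demand $\alpha-Bx$ for substitutes. The off-diagonal entries of $B$ are nonpositive, so the revenue $x^\top(\alpha-Bx)$ is supermodular. It is concave when $B+B^\top$ is positive semidefinite. Nonsmooth examples include $\min_i c_ix_i$ with $c_i>0$, minus a separable convex cost.

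## 3 The Algorithms and the Regret Analysis

We begin with concave objectives. The algorithm keeps a position $x$ and heads for the center $y$ of an ellipsoid that contains good arms. It moves one coordinate at a time, so that every change in reward can be attributed to one coordinate. Each coordinate carries a *debt*, which records the losses that it has caused and not yet made up.

By supermodularity, the total debt bounds the permanent loss. A randomized rule decides which coordinates move, and it keeps the debts small as long as the direction $y-x$ is improving. When that direction stops improving, an audit raises an alarm, and a short probe tries to shrink the ellipsoid.

To avoid boundary cases, let $\bar x$ be the point of the cube nearest to $x\in\mathbb R^d$, and extend $f$ by
$$f(x)=f(\bar x)-\|x-\bar x\|_1=\max_{y\in[0,1]^d}\{f(y)-\|x-y\|_1\}.\tag{1}$$
The first form shows that the extension is supermodular, and the second that it is concave and $1$-Lipschitz. To pull $x$, we pull $\bar x$ and subtract $\|x-\bar x\|_1$ from the reward. This preserves monotonicity and can only overstate the regret.

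The parameters are
$$L=\lceil5\log(20dT)\rceil,\quad\delta=d^4T^{-1/4},\quad a=3d\delta,\quad W=6000\,d^3L^2a,\quad J=16d^2L,$$
$$\kappa=\frac1{4da},\quad\eta=\frac\kappa9,\quad G=\frac{4L}\eta,\quad h=\frac1{8d^{3/2}},\quad\beta=\frac{10^{-6}}{d^6L},\quad\lambda=32d^2L\beta .$$
We aim for regret $O(WT)$. If $W>1/8$, any fixed arm achieves this, so we assume $W\le1/8$.

A *batch* is a group of fresh pulls of one arm, of which we keep the average. To *measure to accuracy* $\rho$ is to take a batch of size $\lceil2L/\rho^2\rceil$.

The ellipsoid is $E=\{y+Hr:\|r\|\le1\}$. To *cut in direction* $n\neq0$ is to replace $E$ by the smallest ellipsoid containing
$$\{y+Hr:\ \|r\|\le1,\ \langle n,r\rangle\ge-\|n\|/(2d)\}.$$
By the shallow-cut formula of the ellipsoid method [4], this multiplies the volume by $\big(1+\frac3{4(d^2-1)}\big)^{(d-1)/2}\big(1-\frac1{2(d+1)}\big)$ if $d\ge2$, and by $3/4$ if $d=1$. Both factors are at most $e^{-1/(16d)}$.

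---

**Algorithm 1: Increasing arm sequence for concave objectives**

Set $x=0$ and the debts $q=0$. For $\Delta=\frac12,\frac14,\dots$, as long as $\Delta\ge4W$, run the following *phase*.

1. Set $b=\delta\Delta/24$, the *tax* $\tau=b/(40d^2)$, and $m=\lceil2\kappa/\tau\rceil=\lceil160/(\delta^2\Delta)\rceil$. Let $E$ be the smallest ball containing $[0,3]^d$.
2. Repeat until the phase has made $J$ cuts or $8J$ probes:
   - If $y_i>3$ for some $i$, cut in direction $-H^\top e_i$.
   - Otherwise, if $y_i-x_i<\|H^\top e_i\|/(2d)$ for some $i$, cut in direction $H^\top e_i$.
   - Otherwise, set $v=y-x$ and run Sweep. If it raises an alarm, run Probe with the same $v$.

After the last phase, pull $x$ in all remaining periods.

**Sweep.** Number the coordinates so that $q_1\le\dots\le q_d$. Let $x^0=x$ and $x^j=x^{j-1}+\delta v_je_j$, and write $P_j=f(x^j)-f(x^0)$. For $0\le j\le d$ compute
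$$w_j=\exp\Big(\eta\Big[\sum_{i>j}q_i-G(d^2-j^2)\Big]\Big),\qquad s_j=\frac{w_j}{w_0+\dots+w_j}.\tag{2}$$

1. Draw $U$ uniformly from $[0,1]$ and set $\rho=b+aU$. At $x^0$, take a *ledger* batch $\hat F_0$ and $d-1$ *steering* batches, all of size $m$. Also take an *audit* measurement to accuracy $\rho/2$.
2. For $j=1,2,\dots,d$, move to $x^j$ and take a ledger batch $\hat F_j$ of size $m$. If $j<d$, decide whether to go on:
   - Take a steering batch of size $m$, and subtract the $j$th steering batch of $x^0$ to get $\hat P_j$.
   - Let $\hat\theta_j$ be $\kappa\hat P_j$ clipped to $[-\frac1{2d},\frac1{2d}]$.
   - Continue with probability $(1-s_j)(1-s_j\hat\theta_j)$. Otherwise leave the loop.
3. Let $K$ be the last index reached. Set $x=x^K$, and $q_j\leftarrow(q_j+\tau-\hat F_j+\hat F_{j-1})^+$ for $j\le K$.
4. If $K=d$, take an audit measurement at $x^d$ to accuracy $\rho/2$, and subtract that of $x^0$ to get $\tilde P$. Raise an alarm if $\tilde P+\rho\le3b$.

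**Probe.** Draw $(\ell,r)$ uniformly from $[2,4]\times[-h,h]^d$. Let
$$z=x+\delta(\ell v+Hr),\qquad p_k=\beta\delta\big((k+1)v+hH(e_1+\dots+e_k)\big)\quad(0\le k\le d).$$

1. Measure $z-p_d,\dots,z-p_0,\ z,\ z+p_0,\dots,z+p_d$, in this order, to accuracy $\beta\delta\lambda\Delta/2$. Set $x=z+p_d$.
2. Form the plug-in estimates $\hat D_k^\pm$ of
$$D_k^-=\frac{f(z)-f(z-p_k)}{\beta\delta},\qquad D_k^+=\frac{f(z+p_k)-f(z)}{\beta\delta}.$$
3. Set $\hat\gamma_0=\hat D_0^+$. Let $\hat\gamma\in\mathbb R^d$ have entries $(\hat D_k^+-\hat D_{k-1}^+-\hat D_0^+)/h$ for $1\le k\le d$. Set $\zeta=\max_k|\hat D_k^--\hat D_k^+|+\lambda\Delta$ and $\omega=24d^2\zeta$.
4. Cut in direction $\hat\gamma$ if
$$\hat\gamma\ne0\quad\text{and}\quad(\hat\gamma_0)^++3\omega\le\frac\Delta2+\frac{3\|\hat\gamma\|}{8d}.\tag{3}$$

---

**Theorem 2.** *Under Assumptions 1 to 4, Algorithm 1 satisfies Requirement 1 and*
$$R_\pi(T)=O\big(d^8\,T^{3/4}\log^2(dT)\big).$$

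The number of arithmetic operations is polynomial in $d$ and $T$. We outline the proof here and give the details in the appendix.

The central step concerns the potential $\Phi=\sum_jw_j$. If $\hat\theta_j$ were zero, each coordinate would move with probability inversely proportional to $\partial\Phi/\partial q_j$. The expected first-order change of $\Phi$ would then depend only on the gain $P_d$ of a full sweep, however that gain is split among the coordinates. Second-order terms would still accumulate at the kinks of $f$. The correction $\hat\theta_j$ makes the sweep slightly more likely to stop after a gain, and this cancels those terms.

As a result, $\Phi$ drifts upward only if $P_d<b$, and then an alarm occurs with probability at least proportional to the drift. Each alarm leads to a cut with constant probability, and the ellipsoid can absorb few cuts. So the debts stay below $W$.

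The phases control the cost of attribution. Noise in the ledger must be dominated by the tax, which calls for batches of size about $1/(\delta^2\Delta)$. Each of those pulls loses only $O(\Delta)$, and a phase has about $1/\delta$ sweeps. Up to factors of $d$ and $L$, the regret is therefore $\delta^{-3}+\delta T$.

**Unimodal objectives.** Without concavity there may be long plateaus far below the maximum, and we use a different idea. No permanent loss occurs until some coordinate passes its optimal value. At that moment, freezing this coordinate and optimizing the others reaches a nearly optimal arm. Since the coordinate is unknown, we freeze each one in turn.

---

**Algorithm 2: Increasing arm sequence for unimodal objectives**

Let $\varepsilon=1/\lceil(T/L)^{1/4}\rceil$. Start at $x=0$. Measure the origin and every new position to accuracy $\varepsilon$, and write $\hat f$ for the results. Run Climb$(\{1,\dots,d\})$, and then stay at the final position.

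**Climb$(A)$.** If $A$ is empty, return. Let $k=|A|$ and $C_k=9^{k-1}k!\,\varepsilon$, and call the current position $x^{(0)}$. For $n=1,2,\dots$:

1. Run Climb$(A\setminus\{i\})$ for each $i\in A$ in turn.
2. Add $\varepsilon$ to every coordinate in $A$ that is below $1$. Call the position $x^{(n)}$.
3. Return if all coordinates in $A$ equal $1$, or if $\hat f(x^{(n)})<\max_{l<n}\hat f(x^{(l)})-C_k-2\varepsilon$.

---

**Theorem 3.** *Under Assumptions 1, 2, 3 and 5, Algorithm 2 satisfies Requirement 1 and*
$$R_\pi(T)=O\big(9^dd!\,T^{3/4}\log^{1/4}(dT)\big).$$

**Constraints across coordinates.** Given slacks $\sigma_{ij}\ge0$, let
$$\mathcal C=\{x\in[0,1]^d:\ x_i\ge x_j-\sigma_{ij}\text{ for all }i,j\}.$$
An increasing sequence in $\mathcal C$ is what [14] calls envy-free at the time of decision.

**Corollary 4.** *If Assumptions 1 to 4 hold on $\mathcal C$, there is a policy that satisfies Requirement 1, pulls only arms in $\mathcal C$, and has regret $O(d^9T^{3/4}\log^2(dT))$ against $\max_{\mathcal C}f$.*

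This gives a model of dose escalation with contexts. Patients of $d$ types arrive independently from an unknown distribution, and a patient of type $i$ receives the dose $X_{t,i}$. Suppose the response lies in $[0,1]$ and has a concave $1$-Lipschitz mean $f_i$. The expected response $\sum_i\Pr(\text{type }i)f_i(x_i)$ satisfies the assumptions. A zero slack expresses that one type never receives more than another. Such a rule prevents the types from being handled by independent copies of the one-dimensional algorithm.

## 4 Lower Bound for the Regret

**Theorem 5 (Lower Bound).** *Let $T\ge d^2$. Under Assumptions 1 to 4, every policy satisfying Requirement 1 has*
$$R_\pi(T)\ge\frac1{64}\sqrt d\,T^{3/4}.$$

Concave functions are unimodal, so the bound also applies to the class of Theorem 3. The construction adapts that of [5]. Each coordinate receives a tent function with an unknown peak, and all tents agree to the left of their peaks. A policy that advances slowly loses when the peak is far away. A policy that advances quickly passes a nearer peak before it can notice. We keep the tents concave, scale them by $1/(2d)$, and choose the $d$ peaks independently.

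## 5 Conclusion

We have determined the optimal dependence on the horizon, up to logarithms, for supermodular unimodal bandits with coordinatewise monotone arms. It is $T^{3/4}$ in every dimension. For concave objectives the dimension enters only polynomially, and without supermodularity the regret can be linear.

Some limitations remain. The constants in Theorem 2 are large, so it describes rates and is not a practical design. The right power of $d$ lies between $1/2$ and $8$. We do not know whether the factor $9^dd!$ for unimodal objectives can be made polynomial. Finally, both algorithms use the value of $T$.

## Appendix A: Proofs

### Proof of Theorem 2

We let the algorithm run, regardless of the horizon, until it has completed $T$ sweeps with their probes or has finished its last phase. The actual run is a truncation of this one, possibly followed by pulls of the final position.

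Since $\Delta\ge W\ge T^{-1/4}$, there are at most $L$ phases. Hence there are at most $8JL=128d^2L^2$ alarms and probes. The parameters satisfy
$$d\tau\le b\le a,\qquad2\kappa/m\le\tau,\qquad1/m\le a^2,\qquad\eta a=1/(36d).\tag{4}$$

Call a batch of size $n$ *accurate* if its error is at most $\sqrt{2L/n}$. Let $\mathcal G$ be the event that all batches are accurate. A sweep and its probe use at most $9d$ batches, so $\Pr(\mathcal G^c)\le18dTe^{-L}$.

**Monotonicity.** When a sweep starts, $0\le v_i\le3$, and $|(Hr')_i|\le v_i$ whenever $\|r'\|\le1/(2d)$. So a sweep is increasing and has $\ell_1$-length at most $a$. In particular $|P_j|\le a$.

In a probe, $\|r\|\le1/(8d)$, so $\delta v\le z-x\le5\delta v$. Also $0\le p_k-p_{k-1}\le2\beta\delta v$, and hence $0\le p_0\le\dots\le p_d\le(2d+1)\beta\delta v\le\delta v$. So a probe is increasing and has $\ell_1$-length at most $6a$. Requirement 1 follows.

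**The debts.** Fix a sweep and condition on the past. Let $\iota_j=\tau-\hat F_j+\hat F_{j-1}$ for $j\le K$ and $\iota_j=0$ for $j>K$. Define
$$\Phi=\sum_{j=0}^dw_j,\qquad\tilde w_j=w_j\exp\Big(\eta\sum_{i>j}\iota_i\Big),\qquad\tilde\Phi=\sum_{j=0}^d\tilde w_j,$$
and the event $I=\{K=d,\ 2aU\le b-P_d\}$. On $I$ we have $P_d+2\rho\le3b$. So on $\mathcal G$, the event $I$ implies an alarm, and an alarm implies $P_d\le3b$.

**Lemma 6.** $\mathbb E[\tilde\Phi\,2^{-\mathbf 1_I}]\le\Phi$.

*Proof.* The index $K$, the variable $U$ and the ledger errors are independent, because they come from separate draws. Given $K=k$, we have $\tilde w_j=w_j$ for $j\ge k$. For $j<k$ the sum of the $\iota_i$ telescopes, and subgaussianity with (4) gives
$$\mathbb E[\tilde w_j\mid K=k]\le w_j\exp\big(\eta(d\tau+P_j-P_k)+\eta^2/m\big)\le w_je^u,\qquad u=\eta(2d\tau+P_j-P_k).$$
Here $|u|\le1$, so $e^u-1\le u+u^2$. Moreover $u^2\le3\eta^2(4d^2\tau^2+P_j^2+P_k^2)$ and $12\eta d\tau\le1$. Put $c_0=0$ and $c_j=3d\tau+3\eta P_j^2$ for $j\ge1$. Then
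$$\mathbb E[\tilde w_j-w_j\mid K=k]\le\eta w_j\big[(P_j+c_j)-(P_k-c_k)\big].$$
Let $\mu_k=\Pr(K\ge k)$, with $\mu_{d+1}=0$, and let $\bar w_k=w_0+\dots+w_{k-1}$. Summing over $j<k$ and using $P_0=c_0=0$,
$$\frac{\mathbb E\tilde\Phi-\Phi}\eta\le\sum_{j=1}^{d-1}\mu_{j+1}w_j(P_j+c_j)-\sum_{k=1}^d(\mu_k-\mu_{k+1})\bar w_k(P_k-c_k).\tag{5}$$

Put $M_k=\mu_k\bar w_k$ and $\theta_j=\mathbb E\hat\theta_j$. Different $j$ use different steering batches, so $\mu_{j+1}=\mu_j(1-s_j)(1-s_j\theta_j)$. Since $\bar w_j=(1-s_j)\bar w_{j+1}$, we get
$$M_{j+1}=M_j(1-s_j\theta_j).$$
As $|\theta_j|\le1/(2d)$, it follows that $M_j\le2M_d$ for all $j$.

For $1\le j<d$, the coefficient of $P_j$ in (5) is $M_{j+1}-M_j=-s_j\theta_jM_j$. The coefficient of $c_j$ is
$$s_jM_{j+1}+\big[1-(1-s_j)(1-s_j\theta_j)\big]M_j\le3s_jM_j .$$
Write $\hat P_j=P_j+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\xi^2\le2/m$. The ratio $\hat\theta_j/\kappa$ is $\hat P_j$ clipped to $[-2a,2a]$. Because $|P_j|\le a$, clipping changes $\hat P_j$ by at most $|\xi|\mathbf 1\{|\xi|>a\}\le\xi^2/a$. Therefore
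$$\theta_jP_j\ge\kappa P_j^2-2\kappa/m\ge9\eta P_j^2-\tau .$$
Index $j$ thus contributes at most $s_jM_j(3c_j-\theta_jP_j)\le10d\tau M_j\le20d\tau M_d$ to (5).

Index $d$ contributes $M_d(c_d-P_d)$, and $3\eta P_d^2\le|P_d|/2$. Since $b=40d^2\tau$, the total is
$$\frac{\mathbb E\tilde\Phi-\Phi}\eta\le M_d\Big(\frac b2-P_d+\frac{|P_d|}2\Big)\le\frac32M_d(b-P_d)^+ .$$
Now $M_d\le\mu_d\Phi$ and $\Pr(I)=\mu_d(b-P_d)^+/(2a)$. Hence
$$\mathbb E\tilde\Phi\le\Phi\big(1+3\eta a\Pr(I)\big)\le\Phi\big(1+\Pr(I)/12\big).$$
Given $I$, the ledger errors are still centered, so Jensen's inequality gives $\mathbb E[\tilde\Phi\mathbf 1_I]\ge e^{-\eta a}\Phi\Pr(I)\ge\Phi\Pr(I)/2$. The lemma follows from $\tilde\Phi2^{-\mathbf 1_I}=\tilde\Phi-\tilde\Phi\mathbf 1_I/2$. ∎

**Lemma 7.** *On $\mathcal G$, outside an event of probability $1/T$, we have $\sum_iq_i\le5000\,d^3L^2a$ after every sweep.*

*Proof.* Let $\Phi'$ be the potential after a sweep, computed from the updated and re-sorted debts. If the ledger batches are accurate, then by (4),
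$$\sum_j|\iota_j|\le d\tau+a+2da\sqrt{2L}\le G/4 .$$
The weight $w_d$ always equals $1$. Put $q_0=0$ and consider $0\le j<d$.

If $q_{j+1}-q_j>G/2$, the same coordinates hold the $d-j$ largest debts after the update, and none of these debts is truncated at zero. The new $j$th weight is then exactly $\tilde w_j$.

If $q_{j+1}-q_j\le G/2$, we use the identities
$$w_0=w_1e^{\eta(q_1-G)},\qquad w_j^2=w_{j-1}w_{j+1}e^{\eta(q_{j+1}-q_j-2G)}\quad(j\ge1),$$
which follow from (2). They give $w_j\le e^{-\eta G/2}\Phi$. The sum of the $d-j$ largest debts changes by at most $G/4$, so the new $j$th weight is at most $e^{-\eta G/4}\Phi=e^{-L}\Phi$.

Thus $\Phi'\le\tilde\Phi+de^{-L}\Phi$. Let $\Phi_n$ be the potential after $n$ sweeps, and let $N_n$ count those among them in which $I$ occurred. By Lemma 6,
$$\Phi_n\,2^{-N_n}(1+de^{-L})^{-n}\,\mathbf 1\{\text{the ledger batches so far are accurate}\}$$
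is a nonnegative supermartingale that starts at a value at most $d+1$. By the maximal inequality, it stays below $(d+1)T$ with probability at least $1-1/T$.

On this event and $\mathcal G$, we have $\Phi_n\le e^L2^{N_n}$ for all $n\le T$, and $N_n$ is at most the number of alarms. Since $w_0\le\Phi_n$,
$$\sum_iq_i\le Gd^2+(L+128d^2L^2)/\eta\le5000\,d^3L^2a .\qquad∎$$

**Permanent loss and progress.** Let $V(x)=f^*-f(x\vee x^*)$. This bounds the loss from being confined to arms above $x$. A *step* is the move of one coordinate within a sweep, and its *gain* is the true change in $f$. Each step pays the tax $\tau$ of its phase.

**Lemma 8.** *Suppose the bound of Lemma 7 holds. Outside a further event of probability $(T+1)e^{-L}$:*

*(a) If $x$ is visited before $x'$, and $\Theta$ is the total tax of the complete sweeps between them, then $f(x')\ge f(x)+\Theta/2-W$.*

*(b) Every visited point satisfies $V(x)\le W$.*

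*Proof.* Consider a rule that selects a set of coordinates before each sweep, based on the past, and never drops a coordinate once selected. Let $\Theta$ be the total tax of the selected steps. Let $Z$ be their total recorded gain minus their total true gain.

Condition on the past and on $K$. A sweep with $c$ selected steps adds to $Z$ a signed sum of at most $2c$ independent batch errors. The moment generating function of this sum at $\kappa$ is at most $e^{\kappa^2c/m}\le e^{\kappa\tau c/2}$. So $e^{\kappa(Z-\Theta/2)}$ is a supermartingale. With probability at least $1-e^{-L}$, we therefore have $Z\le\Theta/2+L/\kappa$ after every sweep.

Each update satisfies $q_j^{\rm new}\ge q_j+\tau-(\hat F_j-\hat F_{j-1})$. Summing over the selected steps shows that their recorded gain is at least $\Theta-\sum_iq_i$. Hence
$$\text{true gain of the selected steps}\ \ge\ \Theta/2-5000\,d^3L^2a-4daL.\tag{6}$$

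For (a), apply (6) to the $T$ rules "select all coordinates from sweep $n$ on". The other moves between $x$ and $x'$ belong to probes or to at most two incomplete sweeps. Their total length is at most $768d^2L^2a+2a$, and (a) follows from the Lipschitz property.

For (b), select coordinate $i$ once $x_i\ge x_i^*$. For a selected step from $x$ to $x'$ we have
$$(x\vee x^*)\wedge x'=x,\qquad(x\vee x^*)\vee x'=x'\vee x^* .$$
Supermodularity gives $V(x')-V(x)\le f(x)-f(x')$, so (6) bounds the total increase of $V$ over these steps.

An unselected step leaves $V$ unchanged unless it crosses $x_i^*$. This happens at most once per coordinate and contributes at most $a$ in total. Probes and one incomplete sweep contribute at most $768d^2L^2a+a$, because $V$ is $1$-Lipschitz. Since $V(0)=0$, (b) follows. ∎

**The probes.** Here $x$ is the position at which a probe starts, so that $y=x+(1-\delta)v$. Let $\psi(s)=\operatorname{sign}(s)\log(1+|s|/\Delta)$. Call the probe *lucky* if
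$$f(z)\le f(x+\delta\ell v)\qquad\text{and}\qquad\sum_{k=0}^d\big[\psi(D_k^-)-\psi(D_k^+)\big]\le\lambda .$$
Every term of the sum is nonnegative by concavity.

**Lemma 9.** *Given the past, a probe is lucky with probability at least $1/4$.*

*Proof.* By concavity, the first condition holds for at least one of $r$ and $-r$. So it has probability at least $1/2$.

As functions of $z$, we have $D_k^-(z)=D_k^+(z-p_k)$. Subtracting $p_k$ shifts $\ell$ by $(k+1)\beta$ and shifts $k$ coordinates of $r$ by $\beta h$. So the laws of $z$ and $z-p_k$ are within total variation distance $(2k+1)\beta/2\le2d\beta$.

Also $|D_k^+|\le\|p_k\|_1/(\beta\delta)\le9d^2$, so $|\psi(D_k^+)|\le L$. Each term of the sum therefore has expectation at most $4d\beta L$, and the sum has expectation at most $8d^2\beta L=\lambda/4$. By Markov's inequality, the second condition fails with probability at most $1/4$. ∎

**Lemma 10.** *Suppose $\mathcal G$ holds, $f(z)<f^*-\Delta$, and $y^*\in E$ satisfies $f(y^*)\ge f^*-\Delta/2$. Then (a) any cut made by the probe keeps $y^*$, and (b) a lucky probe makes a cut.*

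*Proof.* Let $g$ be a supergradient of $f$ at $z$. Put $\gamma_0=\langle g,v\rangle$, $\gamma=(\gamma_1,\dots,\gamma_d)=H^\top g$, and
$$u_k=\frac{\langle g,p_k\rangle}{\beta\delta}=(k+1)\gamma_0+h(\gamma_1+\dots+\gamma_k).$$
Concavity gives $D_k^+\le u_k\le D_k^-$. Each $\hat D_k^\pm$ has error at most $\lambda\Delta$, so $|\hat D_k^+-u_k|\le\zeta$. Since $\gamma_k=(u_k-u_{k-1}-u_0)/h$,
$$|\hat\gamma_0-\gamma_0|\le\omega,\qquad\|\hat\gamma-\gamma\|\le3\sqrt d\,\zeta/h=\omega .\tag{7}$$
Write $y^*=y+Hr^*$ with $\|r^*\|\le1$, and let $\alpha=1-\delta-\delta\ell\in[\frac12,1]$. Then $\|r^*-\delta r\|\le2$ and
$$\Delta/2\le f(y^*)-f(z)\le\langle g,y^*-z\rangle=\alpha\gamma_0+\langle\gamma,r^*-\delta r\rangle .\tag{8}$$

(a) By (7), (8) and $\|r\|\le1/(8d)$,
$$\langle\hat\gamma,r^*\rangle\ge\Delta/2-(\hat\gamma_0)^+-3\omega-\|\hat\gamma\|/(8d).$$
Under (3), the right side is at least $-\|\hat\gamma\|/(2d)$. So the cut keeps $y^*$.

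(b) The alarm implies $f(x)-f(x-\delta v)=P_d\le3b=\delta\Delta/8$. The first condition of luck and concavity along $v$ give
$$\delta\big(\ell\gamma_0+\langle\gamma,r\rangle\big)=\langle g,z-x\rangle\le f(z)-f(x)\le f(x+\delta\ell v)-f(x)\le\ell P_d .$$
Since $\ell\ge2$,
$$\gamma_0\le\Delta/8+\|\gamma\|/(16d).\tag{9}$$
Together, (8) and (9) imply $\|\gamma\|\ge\Delta/8$ and $|\gamma_0|\le4\|\gamma\|$. Hence $|u_k|\le9d\|\gamma\|$.

By the second condition of luck, every $s\in[D_k^+,D_k^-]$ satisfies $\Delta+|s|\le e^\lambda(\Delta+|u_k|)$. As $\psi'(s)=1/(\Delta+|s|)$, we get $D_k^--D_k^+\le2\lambda(\Delta+|u_k|)$. Therefore
$$\zeta\le5\lambda\Delta+18d\lambda\|\gamma\|\le58d\lambda\|\gamma\|,\qquad\omega\le1392\,d^3\lambda\|\gamma\|\le\|\gamma\|/(20d),$$
where we used $\lambda=3.2\cdot10^{-5}d^{-4}$. By (7) and (9), $\|\hat\gamma\|\ge0.95\|\gamma\|>0$ and
$$(\hat\gamma_0)^++3\omega\le\frac\Delta8+\Big(\frac1{16}+\frac15\Big)\frac{\|\gamma\|}d\le\frac\Delta2+\frac{3\|\hat\gamma\|}{8d}.$$
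This is (3). ∎

**The phases.** By Lemma 9 and a Chernoff bound, the probability that a given phase makes $8J$ probes with fewer than $J$ lucky ones is at most $e^{-J/4}\le e^{-L}$. Let $\mathcal E$ be the event that this happens in no phase, and that $\mathcal G$ and the conclusions of Lemmas 7 and 8 hold. Then
$$\Pr(\mathcal E^c)\le1/T+(18dT+T+1+L)e^{-L}\le2/T.$$

**Lemma 11.** *On $\mathcal E$, every completed phase contains a position, possibly its initial one, with gap at most $\Delta$.*

*Proof.* Suppose not, and let $x$ be the last position of the phase. Consider the cube
$$Y=(x\vee x^*)+[0,\Delta/(4d)]^d .$$
By Lemma 8(b), $f\ge f^*-W-\Delta/4\ge f^*-\Delta/2$ on $Y$. By (1), $x_i\le1+V(x)\le2$ for every $i$, so $Y\subseteq[0,3]^d$. Every point of $Y$ lies above every position of the phase.

The last two facts show that the two kinds of cut in the main loop keep $Y$. By Lemma 10(a), so do the cuts made by probes. Hence $Y\subseteq E$ throughout the phase.

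After $J$ cuts, the volume of $E$ would be at most
$$(3\sqrt d)^de^{-J/(16d)}=(3\sqrt d\,e^{-L})^d<(\Delta/(4d))^d,$$
which is the volume of $Y$. So the phase made fewer than $J$ cuts, and it must have ended after $8J$ probes. At least $J$ of these were lucky, and each lucky probe made a cut by Lemma 10(b). This is a contradiction. ∎

**Adding up.** The event $\mathcal E^c$ contributes at most $2$ to the regret. On $\mathcal E$, Lemmas 11 and 8(a) show that all gaps in phase $\Delta$ are at most $2\Delta+W\le3\Delta$. For the first phase, this uses that the gap at the origin is at most $1$.

By Lemma 8(a), the phase then has at most $2(3\Delta+W)/\tau=O(d^2/\delta)$ sweeps. Each sweep uses at most $3dm$ ledger and steering pulls. Given the past, its expected number of audit pulls is $O(L\,\mathbb E\rho^{-2})=O(L/(ab))$. Both numbers are $O(dL/(\delta^2\Delta))$. So the sweeps of all phases contribute $O(d^3L^2/\delta^3)$.

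A probe uses $O\big(dL/(\beta\delta\lambda\Delta)^2\big)=O\big(d^{21}L^3/(\delta\Delta)^2\big)$ pulls. The probes of phase $\Delta$ therefore contribute $O(d^{23}L^4/(\delta^2\Delta))$. Summing over the dyadic values $\Delta\ge4W$, with $W=18000\,d^4L^2\delta$, gives $O(d^{19}L^2/\delta^3)$.

The last phase has $\Delta<8W$, so the final position has gap at most $9W$. With $\delta=d^4T^{-1/4}$,
$$R_\pi(T)\le2+O(d^{19}L^2/\delta^3)+9WT=O(d^8L^2T^{3/4}).\qquad∎$$

### Proof of Theorem 3

The positions increase along the $\varepsilon$-grid. So every call terminates, and at most $d/\varepsilon+1$ points are measured. With probability at least $1-1/T$, all measurements have error at most $\varepsilon$, and we assume this.

For a call Climb$(A)$ that starts at $x$, let $Q$ be the box of points $y\ge x$ in the cube that agree with $x$ outside $A$. We prove by induction on $k=|A|$ that the call ends at a point $x'$ with
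$$f(x')\ge\max_Qf-E_k,\qquad E_k=(9^kk!-1)\varepsilon .\tag{10}$$
For any $y$ in the cube, $(y\vee x)\wedge x'$ lies in $Q$. So (10) and supermodularity also give
$$f(y\vee x')\ge f(y\vee x)-E_k.\tag{11}$$

The case $k=0$ is trivial. Let $k\ge1$ and write $C=C_k=k(E_{k-1}+\varepsilon)$. One pass of the loop has two properties.

(i) For every $y$, $f(y\vee x^{(n+1)})\ge f(y\vee x^{(n)})-C$. This follows from (11) for the $k$ inner calls and from Assumption 1 for step 2.

(ii) If $y\in Q$, $y\ge x^{(n)}$, and $y_i=x_i^{(n)}$ for some $i\in A$, then $f(x^{(n+1)})\ge f(y)-C$.

To prove (ii), let $\tilde x$ be the point at which Climb$(A\setminus\{i\})$ starts. By (11), $f(y\vee\tilde x)$ is at least $f(y)$ minus $E_{k-1}$ for each earlier inner call. The point $y\vee\tilde x$ lies in the box of this call, so the call ends with value at least $f(y\vee\tilde x)-E_{k-1}$. Each later inner call lowers the value by at most $E_{k-1}$, and step 2 lowers it by at most $k\varepsilon$.

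Let $x^\circ$ maximize $f$ on $Q$, with value $M$, and suppose the call returns at $x^{(N)}$. Call an index $n$ *early* if $x_i^{(n)}<x_i^\circ$ for all $i\in A$.

Let $n<N$ be early and let $l\le n$. The connected set $\{y\in Q:f(y)\ge f(x^{(l)})\}$ contains $x^{(l)}$ and $x^\circ$. The continuous function $\min_{i\in A}(y_i-x_i^{(n)})$ is nonpositive at the first point and positive at the second, so it vanishes somewhere on the set. By (ii), $f(x^{(n+1)})\ge f(x^{(l)})-C$. Hence the value test in step 3 does not fire at $n+1$.

It follows that $N$ is not early. Let $n_0\le N$ be the first index that is not early. Then
$$f(x^\circ\vee x^{(n_0)})\ge M-C,$$
trivially if $n_0=0$ and by (i) otherwise.

If $n_0=N$, the call returned because all coordinates in $A$ equal $1$. Then $x^{(N)}=x^\circ\vee x^{(N)}$, and (10) holds.

Otherwise, (ii) with $y=x^\circ\vee x^{(n_0)}$ gives $f(x^{(n_0+1)})\ge M-2C$. This settles the case $N=n_0+1$. If $N>n_0+1$, the test did not fire at $N-1$, so $f(x^{(N-1)})\ge M-3C-4\varepsilon$. By (i) with $y=0$,
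$$f(x^{(N)})\ge M-4C-4\varepsilon\ge M-(9C-\varepsilon)=M-E_k .$$
This proves (10).

The regret is therefore at most $1+(d/\varepsilon+1)\lceil2L/\varepsilon^2\rceil+E_dT$. For $T\ge L$ this is $O(9^dd!\,L^{1/4}T^{3/4})$. For $T<L$ the trivial bound $T$ suffices. ∎

### Proof of Corollary 4

Replacing the slacks by shortest-path distances does not change $\mathcal C$. So we may assume $\sigma_{ii}=0$ and $\sigma_{ik}\le\sigma_{ij}+\sigma_{jk}$. Then $(\Pi x)_i=\max_j(x_j-\sigma_{ij})$ defines the least point of $\mathcal C$ above $x\in[0,1]^d$. The map $\Pi$ is increasing and $d$-Lipschitz in $\ell_1$. By Assumption 1,
$$g(x):=f(\Pi x)-\|\Pi x-x\|_1=\max\Big\{f(y)-\sum_i(y_i-x_i):\ y\in\mathcal C,\ y\ge x\Big\}.$$
The set $\mathcal C$ is closed under convex combinations, $\vee$ and $\wedge$. Applying these operations to the maximizers for two points shows that $g$ is concave and supermodular.

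The function $g$ is $(2d+1)$-Lipschitz, takes values in $[-d,1]$, and has maximum $\max_{\mathcal C}f$. Run Algorithm 1 on $(g+d)/(2d+1)$, and simulate a pull of $x$ by pulling $\Pi x$. Since $f(\Pi x)\ge g(x)$, the regret is at most $2d+1$ times the bound of Theorem 2. ∎

### Proof of Theorem 5

Let $R=\sqrt d\,T^{3/4}\le T$, $K=\lceil(T/d^2)^{1/4}\rceil$, $\varepsilon=1/(2K)$ and $s=1/(2d)$. Then $R/(4T)\le\varepsilon\le R/(2T)$. Take standard normal noise and
$$f(x)=\sum_{i=1}^d\varphi_{c_i}(x_i),\qquad\varphi_c(u)=s\big(1+\min\{u,\,2c-u\}\big).$$
These instances satisfy Assumptions 1 to 4. Draw the peaks independently: $c_i=1$ with probability $1/2$, and otherwise $c_i=j\varepsilon$ with $j$ uniform on $\{0,\dots,K-1\}$.

The regret is a sum over coordinates. We fix $i$, condition on the other peaks, and show that coordinate $i$ contributes at least $R/(64d)$ on average.

Under $c_i=1$, let $n$ be the expected number of periods with $X_{t,i}\le1/2$. If $n\ge R/8$, coordinate $i$ loses at least $sn/2\ge R/(32d)$ when $c_i=1$, which suffices.

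Suppose instead that $n<R/8$. Under $c_i=1$, let $n_j$ be the expected number of periods with $X_{t,i}\in(j\varepsilon,(j+1)\varepsilon]$, so that $\sum_jn_j\le n$. Define
$$\Omega_j=\{X_{\lceil T/2\rceil,i}>(j+1)\varepsilon\}.$$
By Requirement 1 and Markov's inequality, $\Omega_j$ has probability at least $1-2n/T\ge3/4$ under $c_i=1$.

By Requirement 1 again, $\Omega_j$ is decided before any reward is observed at an arm with $x_i>(j+1)\varepsilon$. Its probability under $c_i=j\varepsilon$ is therefore unchanged if we replace $\varphi_{j\varepsilon}$ by $\varphi_1$ to the right of $(j+1)\varepsilon$.

The modified instance differs from the one with $c_i=1$ only where $x_i\in(j\varepsilon,(j+1)\varepsilon]$, and by at most $2s\varepsilon$ there. So the Kullback–Leibler divergence of the run under $c_i=1$ with respect to the modified run is at most $2s^2\varepsilon^2n_j$. By Pinsker's inequality, the two probabilities of $\Omega_j$ differ by at most $s\varepsilon\sqrt{n_j}$. The average of this bound over $j$ is at most
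$$s\varepsilon\sqrt{n/K}=\sqrt{2s^2\varepsilon^3n}\le\sqrt{1/128}<1/4 .$$

Hence, on average over $j$, the event $\Omega_j$ has probability at least $1/2$ under $c_i=j\varepsilon$. On this event, coordinate $i$ loses at least $s\varepsilon$ in each of at least $T/2$ periods. Its expected loss given $c_i\ne1$ is thus at least $s\varepsilon T/4\ge R/(32d)$.

In both cases coordinate $i$ contributes at least $R/(64d)$. Summing over $i$ shows that some instance has regret at least $R/64$. ∎
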